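# Worst-Case Underestimation by Conventional Variance Formulas in Linear Mixed Models Under MAR

Claude

*Autonomous unpublished manuscript*

**Abstract**

When longitudinal outcomes are missing at random (MAR), the generalized least squares (GLS) and Kenward–Roger variances in a linear mixed model (LMM) can be too small even in large samples. We ask how large the error can be if we know only how often data are missing. Suppose that a normal LMM is correctly specified and that, at every covariate value, a subject is incomplete with probability at most $p$. Under monotone dropout, we find the exact maximum ratio of the asymptotic variance to the GLS variance. At $p=0.2$, the limiting type I error of a two-sided 5% test can reach about 7.5% and no more. For intermittent missingness generated sequentially, we give a closed-form bound, which is below 8.1% at the same rate. Over all MAR mechanisms, the worst ratio is $1+\{2+o(1)\}p^2\log(1/p)$ as $p\to0$. For predicting averages of subject-specific effects, it is $1+\{2+o(1)\}p\log(1/p)$. These bounds do not depend on the number of visits or the covariance structure. In contrast, visit-specific missing rates alone give no bound. With enough visits, the limiting type I error can be arbitrarily close to one even if each visit is rarely missed and nobody misses two.

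*Keywords:* Fraction of missing information; Intermittent missingness; Kenward–Roger variance estimator; Least favorable mechanism; Type I error

## 1 Introduction

Many longitudinal trials are analyzed by a linear mixed model (LMM), most often the mixed model for repeated measures (MMRM), assuming that outcomes are missing at random (MAR; Rubin, 1976). Standard errors usually come from the generalized least squares (GLS) formula or its Kenward–Roger (KR) modification (Kenward and Roger, 1997). Both rely on orthogonality between the mean and variance parameters. Kenward and Molenberghs (1998) showed that MAR selection can destroy this orthogonality, and Savalei (2010) and Maruo et al. (2020) examined the resulting bias in standard errors. Tang (2026) derived the omitted variance term for estimation and prediction, and reported simulated type I errors of about 7.5% with 500 subjects.

These studies evaluate the error for a given mechanism or dataset. A reader of a completed trial has neither, but usually knows how many subjects were incomplete. We therefore ask how wrong the reported variance can be, given only that proportion. To our knowledge, no such bound is available. The nearest extremal result is that of Alcorta (2026), which concerns the efficiency of Gaussian estimation for non-normal outcomes under completely random dropout.

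For correctly specified normal models in large samples, we solve the fixed-effect problem exactly under dropout. Intermittent missingness is harder because the likelihood no longer factors into regressions. We handle it through dimension-free bounds on the fraction of missing information. These show that, as the proportion of incomplete subjects tends to zero, no MAR mechanism is worse to leading order than the worst dropout mechanism. We also show that this proportion cannot be replaced by the proportion of missing values.

Section 2 presents the bounds for fixed effects, and Section 3 evaluates them. Section 4 treats prediction, and Section 5 discusses limitations. All proofs appear in the supplementary material at the end.

## 2 Variance bounds for fixed effects under MAR

### 2.1 Model and asymptotic variances

Subjects are independent and identically distributed. Each has fully observed covariates $x$ and $J$ planned outcomes

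$$Y\mid x\sim N(X\alpha,\Sigma),$$

where $X=X(x)$, and $\Sigma=\Sigma(x,\sigma)$ is positive definite and smooth in $\sigma$. Let $\mathcal R$ be the set of attended visits, $O=(x,\mathcal R,Y_{\mathcal R})$ the observed data, and $D$ the event that some visit is missed. We assume throughout that, for some $0<p<1$,

$$\Pr(D\mid x)\le p\quad\text{almost surely},\tag{1}$$

and write $q=1-p$. We consider three nested classes of mechanisms.

- **MAR.** For each set $\rho$, $\Pr(\mathcal R=\rho\mid x,Y)$ depends only on $(x,Y_\rho)$.
- **Sequential MAR.** Outcomes are revealed one at a time. Which one comes next, or whether to stop, is determined by $x$, the values already revealed, and independent randomization. This is the randomized monotone class of Robins and Gill (1997). It includes intermittent missingness in which attendance at each visit depends on the observed history.
- **Dropout.** The mechanism is MAR, and a subject who misses a visit misses all later ones.

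Let $\mathcal I$ be the per-subject information for $\theta=(\alpha,\sigma)$ under the true mechanism. As in Tang (2026), we assume finite, nonsingular information matrices and the usual regularity conditions for likelihood asymptotics, with $J$ fixed. Put

$$\Phi=\mathcal I_{\alpha\alpha}^{-1}=\{E(X_{\mathcal R}'\Sigma_{\mathcal R}^{-1}X_{\mathcal R})\}^{-1},\qquad \Phi_{asy}=(\mathcal I^{-1})_{\alpha\alpha}.$$

The GLS and KR variances, multiplied by the sample size $n$, converge to $\Phi$. The asymptotic variance of $\sqrt n(\hat\alpha-\alpha)$ is $\Phi_{asy}\succeq\Phi$, under both maximum likelihood and restricted maximum likelihood (Tang, 2026, Lemmas 1 and 2).

Let $\xi$ denote a standard normal variable and $\phi$ its density. A bound $\Phi_{asy}\preceq K\Phi$ implies that the conventional two-sided 5% test of any scalar contrast has limiting type I error at most

$$\Pr(|\xi|>1.96/\sqrt K).\tag{2}$$

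### 2.2 The exact bound under dropout

The answer is determined by an interval on which the trapezoidal rule integrates $\phi$ exactly.

**Lemma 1** *(a) For $0<p<1$, there is exactly one interval $S_p=[c-h,c+h]$ with $c,h>0$ such that*

$$\int_{c-h}^{c+h}\phi(t)\,dt=h\{\phi(c-h)+\phi(c+h)\}=1-p.\tag{3}$$

*These intervals are nested, and shrink as $p$ increases.*

*(b) Define*

$$K(p)=\frac{ch}{ch-\tanh(ch)}.\tag{4}$$

*Every event $B$ of probability $1-p$ satisfies*

$$\min_b E\{(1-b\xi)^2\mid B\}=\frac{\operatorname{var}(\xi\mid B)}{E(\xi^2\mid B)}\ge\frac1{K(p)}.$$

*Equality holds for $B=\{\xi\in S_p\}$, with $b=1/c$.*

*(c) $K(p)$ is nondecreasing on $(0,1)$, and $\{K(p)-1\}/p$ is nondecreasing on $(0,1/2]$.*

Set $K(0)=1$ and $S_0=\mathbb R$. Write $\Sigma=LL'$ with $L$ the lower triangular Cholesky factor, and let $W=L^{-1}(Y-X\alpha)$. By the *two-arm MMRM* we mean the model

$$Y\mid g\sim N(\mu+g\delta,\Sigma),\qquad \Pr(g=1)=\Pr(g=-1)=\tfrac12,$$

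fitted with unrestricted $\mu$, $\delta$ and $\Sigma$.

**Theorem 1** *(a) Under dropout satisfying (1), $\Phi_{asy}\preceq K(p)\Phi$.*

*(b) In the two-arm MMRM, fix $\Sigma$ and suppose that visit $j$ is missed with probability $p_j$ in each arm, where $0=p_1\le\dots\le p_J<1$. For $\lambda\neq0$, the maximum over dropout mechanisms of the ratio of the asymptotic variance to the GLS variance of $\lambda'\hat\delta$ is*

$$\frac{\sum_j w_jK(p_j)}{\sum_j w_j},\qquad w_j=\frac{(L'\lambda)_j^2}{1-p_j}.\tag{5}$$

*One mechanism attains this maximum for every $\lambda$: a subject attends visit $j$ if and only if $gW_1\in S_{p_j}$.*

Taking $J=2$, $\Sigma=I$ and $\lambda=(0,1)'$ shows that the constant in (a) is attained. The least favorable mechanism in (b) uses only the first outcome. It selects in opposite directions in the two arms, but removes subjects from both tails of each arm.

### 2.3 Intermittent missingness

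#### 2.3.1 Bounds from the proportion of incomplete subjects

Let $\mathcal C$ be the information if all $J$ outcomes were observed, and let $\mathcal M=\mathcal C-\mathcal I$. The largest eigenvalue of $\mathcal C^{-1}\mathcal M$ is the largest fraction of missing information, which also governs the local convergence of the EM algorithm (Dempster et al., 1977).

**Lemma 2** *Assume (1).*

*(a) Under sequential MAR, $\mathcal M\preceq\ell(p)\,\mathcal C$, where*

$$\ell(p)=p+2z\phi(z),\qquad \Pr(|\xi|>z)=p.\tag{6}$$

*The constant is attained by dropout in a bivariate model.*

*(b) Under arbitrary MAR, $\mathcal M\preceq\ell^*(p)\,\mathcal C$, where, for an absolute constant $c_0>0$,*

$$\ell^*(p)=\min\left[p\left\{3+\sqrt{2\log(1/p)}\right\}^2,\ 1-c_0(1-p)^5\right].$$

Let $K^*(p)$ be the smallest constant such that $\Phi_{asy}\preceq K^*(p)\Phi$ for every $J$, every model in Section 2.1, and every MAR mechanism satisfying (1).

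**Theorem 2** *(a) Under sequential MAR satisfying (1), $\Phi_{asy}\preceq\bar K(p)\Phi$, where*

$$\bar K(p)=1+\frac{y\{\ell(p)-y\}}{1-\ell(p)},\qquad y=\min\{p,\ell(p)/2\}.\tag{7}$$

*(b) $K^*(p)$ is finite for every $p<1$. As $p\to0$,*

$$K(p)-1\ \sim\ K^*(p)-1\ \sim\ 2p^2\log(1/p).$$

Thus a fraction of about $2p\log(1/p)$ of the information can be lost, but the worst relative error of the GLS variance is smaller by a further factor $p$.

#### 2.3.2 Missing rates at individual visits

Under dropout, the proportion of incomplete subjects equals the missing rate at the last visit. With intermittent missingness the two can be very different.

**Theorem 3** *For every $0<\varepsilon<1$ and $M>0$, there are a number of visits $J$, a two-arm MMRM with $\delta=0$ and tridiagonal true covariance, and a sequential MAR mechanism acting in visit order, such that*

*(a) no subject misses more than one visit;*

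*(b) in each arm, every visit is missed with probability at most $\varepsilon$;*

*(c) the probability of a complete record given $(g,Y)$ is a positive constant;*

*(d) the asymptotic variance of $\hat\delta_J$ exceeds $M$ times its GLS variance.*

The limiting type I error can therefore be arbitrarily close to one. In the construction almost every subject is incomplete, although almost all values are observed.

## 3 Numerical examples

### 3.1 Worst-case type I error

Table 1 evaluates Equations (2)–(4), (6) and (7). Its entries are rounded values of these formulas, not simulation results. The worst ratio under sequential MAR lies between $K$ and $\bar K$. At the tabulated rates up to 20%, allowing sequential intermittent missingness raises the worst type I error by less than 0.6 percentage points.

Table 1: Variance ratios and limiting type I errors (%) of the nominal 5% test.

| $p$ | $S_p$ | $K(p)$ | Error, dropout (attained) | $\ell(p)$ | $\bar K(p)$ | Error, sequential (upper bound) |
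|---|---|---|---|---|---|---|
| 0.05 | [−1.64, 16.78] | 1.015 | 5.2 | 0.279 | 1.016 | 5.2 |
| 0.10 | [−1.28, 8.97] | 1.053 | 5.6 | 0.439 | 1.061 | 5.7 |
| 0.20 | [−0.84, 4.87] | 1.210 | 7.5 | 0.650 | 1.257 | 8.0 |
| 0.30 | [−0.53, 3.49] | 1.50 | 11.0 | 0.783 | 1.67 | 12.9 |
| 0.40 | [−0.26, 2.79] | 1.99 | 16.5 | 0.871 | 2.46 | 21.2 |
| 0.50 | [−0.03, 2.32] | 2.83 | 24.4 | 0.929 | 4.02 | 32.8 |

### 3.2 A two-visit trial

The simulation of Tang (2026) has residual variances 64 and 72, covariance 48, and about half of the second outcomes missing. Its strongest logistic mechanism gives a variance ratio of 1.20 at $n=500$. In the two-arm MMRM with this covariance and $p_2=1/2$, the weights in (5) for $\delta_2$ are 36 and 72. The maximum ratio is $\{1+2K(1/2)\}/3=2.22$, giving a type I error of 18.9%.

That simulation also adjusts for baseline, in which case (1) must hold at each baseline value. This requirement can be relaxed for an unstructured MMRM with visit-specific baseline slopes, if the baseline is normal with the same law in both arms. Regard the baseline as an additional first outcome with a common mean. The likelihood factors, so the asymptotic variance of $\hat\delta$ is unchanged. The GLS variance cannot increase, since it now treats the slopes as known. Theorems 1(a) and 2(a) therefore apply to the baseline-adjusted treatment effect with (1) required only within each arm.

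## 4 Variance bounds for prediction in LMM

Now let $Y=X\alpha+Z\mathbf u+\mathbf e$, with independent normal errors and subject-level random effects $\mathbf u\sim N(0,G)$. Assume that $\mathcal R$ is independent of $\mathbf u$ given $(x,Y)$. Consider a target

$$T=\lambda'\alpha+n^{-1}\sum_{i=1}^n b(x_i)'\mathbf u_i,\tag{8}$$

such as a treatment contrast in the slopes of the enrolled subjects. Define

$$\pi(\theta)=E_\theta(b'\mathbf u\mid O),\quad V=E\operatorname{var}(b'\mathbf u\mid O),\quad d_\alpha=\lambda+E\frac{\partial\pi}{\partial\alpha},\quad d_\sigma=E\frac{\partial\pi}{\partial\sigma}.$$

After multiplication by $n$, the prediction variance from the mixed model equations (Henderson, 1975) and the additional term of Tang (2026, Equation (32)) converge respectively to

$$\Psi_T=V+d_\alpha'\Phi d_\alpha,\qquad \Gamma_T=f'(\mathcal I^*)^{-1}f,$$

where $f=d_\sigma-\mathcal I_{\sigma\alpha}\Phi d_\alpha$ and $\mathcal I^*=\mathcal I_{\sigma\sigma}-\mathcal I_{\sigma\alpha}\Phi\mathcal I_{\alpha\sigma}$.

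With $d=(d_\alpha',d_\sigma')'$, the error of the plug-in predictor is

$$n^{-1}\sum_i\{\pi_i(\theta)-b_i'\mathbf u_i\}+d'(\hat\theta-\theta)+o_p(n^{-1/2}).$$

The first term has mean zero given the observed data. The asymptotic variance is therefore $V+d'\mathcal I^{-1}d=\Psi_T+\Gamma_T$.

**Theorem 4** *Assume (1), and let $T$ have the form (8).*

*(a) Under dropout with $p\le1/2$,*

$$\Psi_T+\Gamma_T\le\left\{1+\frac{K(p)-1}{p}\right\}\Psi_T,\tag{9}$$

*and no smaller constant is valid for all models and targets.*

*(b) Under sequential MAR, $\Psi_T+\Gamma_T\le\Psi_T/\{1-\ell(p)\}$. Under arbitrary MAR, the same holds with $\ell^*$ in place of $\ell$.*

*(c) In each of the three classes, the best constant is $1+\{2+o(1)\}p\log(1/p)$ as $p\to0$.*

Under dropout with $p\le1/2$, the worst relative excess variance is thus exactly $1/p$ times as large for prediction as for estimation. The constant in (9) is 1.29, 1.53 and 2.05 at $p=0.05$, 0.1 and 0.2. At the last rate, the limiting coverage of a conventional 95% prediction interval can fall to about 83%.

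## 5 Discussion

The bounds explain why the conventional and corrected variances of fixed effects must be close in large samples when few subjects are incomplete. They also allow a published analysis to be checked without subject-level data. Under the model and (1), multiplying its standard error by $\sqrt{K(p)}$ gives asymptotically conservative inference for every dropout mechanism, and no smaller universal multiplier does. At 20% dropout the multiplier is 1.10. When the data are available, estimating $\Phi_{asy}$ directly is preferable.

For intermittent missingness, the relevant summary is the proportion of subjects with any missing visit. Theorem 3 shows that missing rates by visit are not a substitute when the number of visits is unrestricted.

Our results are asymptotic and require a correctly specified normal model. The extremal mechanisms are not offered as realistic accounts of patient behavior. We have not determined the exact variance ratio for non-monotone mechanisms at fixed $p$. For non-sequential MAR, our bound gives finiteness and the sharp behavior as $p\to0$, but no useful numbers at the rates in Table 1.

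## Supplementary material: technical proofs

### S.1 Scores and information

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. For a parameter direction $(\dot\alpha,\dot\sigma)$, put $a=L^{-1}X\dot\alpha$ and $A=L^{-1}\dot\Sigma(L^{-1})'$. The complete-data score in this direction is

$$s=s(a,A)=a'W+\tfrac12(W'AW-\operatorname{tr}A).$$

The observed-data score is $E(s\mid O)$. The quadratic forms of the three information matrices are

$$\mathcal C(a,A)=E\left(|a|^2+\tfrac12\|A\|^2\right),\qquad \mathcal I(a,A)=E\{E(s\mid O)^2\},\qquad \mathcal M(a,A)=Ev,$$

where $v=\operatorname{var}(s\mid O)$. These forms are defined for any square-integrable $a(x)$ and symmetric $A(x)$. Note that $\mathcal C$ has no cross term, and that

$$\dot\alpha'\Phi^{-1}\dot\alpha=\mathcal I(a,0),\qquad \dot\alpha'\Phi_{asy}^{-1}\dot\alpha=\min_{\dot\sigma}\mathcal I(a,A).\tag{S1}$$

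Let $P$ be the orthogonal projection onto the span of the rows of $L$ indexed by $\mathcal R$, and let $Q=I-P$. Under MAR, given $O$, the vector $PW$ is known and $QW\sim N(0,Q)$. Hence

$$v=|Qa+QAPW|^2+\tfrac12\|QAQ\|^2,\tag{S2}$$

which vanishes outside $D$.

For dropout we use the score form of the factorization of Anderson (1957). Let $R_j$ indicate attendance at visit $j$, and put $H_j=\sum_{i<j}A_{ji}W_i$. Then

$$E(s\mid O)=\sum_jR_j\left\{(a_j+H_j)W_j+\tfrac12A_{jj}(W_j^2-1)\right\}.$$

Here $R_iR_j=R_j$ for $i<j$, and $E(R_j\mid x,W)$ depends only on $x,W_1,\dots,W_{j-1}$. The summands are therefore orthogonal, and

$$\mathcal I(a,A)=\sum_jE\left[R_j\left\{(a_j+H_j)^2+\tfrac12A_{jj}^2\right\}\right].\tag{S3}$$

### S.2 Proof of Lemma 1

*Existence and part (b).* Minimize $E\{(1-b\xi)^2\mid B\}$ jointly over $b$ and events of probability $q$. For fixed $B$, the minimum is $\operatorname{var}(\xi\mid B)/E(\xi^2\mid B)$, attained at $b=E(\xi\mid B)/E(\xi^2\mid B)$. For fixed $b\ne0$, the best event keeps the smallest values of $(1-b\xi)^2$, so it is an interval centered at $1/b$.

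The minimum over $B$ is an even function of $b$, and its square root is $q^{-1/2}$-Lipschitz. It tends to infinity with $|b|$, because the conditional density of $\xi$ is at most $\phi(0)/q$, which bounds $\operatorname{var}(\xi\mid B)$ away from zero. It equals one at $b=0$. It is below one somewhere, as a half-line $B$ shows. Hence there is a minimizer $b=1/c>0$, with interval $[l,r]=[c-h,c+h]$.

Optimality of $b$ for this interval gives

$$c\{\phi(l)-\phi(r)\}=q+l\phi(l)-r\phi(r),$$

which is (3). Since $\phi(l)/\phi(r)=e^{2ch}$, the conditional mean is $m=\{\phi(l)-\phi(r)\}/q=\tanh(ch)/h$. The minimum is $1-m/c=1/K(p)$.

*Uniqueness and nesting.* Let

$$\Delta(l,r)=\frac{r-l}{2}\{\phi(l)+\phi(r)\}-\int_l^r\phi=\frac12\int_l^r(t-l)(r-t)\phi''(t)\,dt.$$

The equation $\Delta=0$ is equivalent to

$$\int_0^1e^{h^2(1-t^2)/2}\,\frac{\cosh(cht)}{\cosh(ch)}\,dt=1.$$

For fixed $h$, the left side decreases strictly to zero as $c>0$ increases. It exceeds one for $c\le1$, because $e^{-y^2/2}\cosh(cy)$ is then strictly decreasing in $y>0$. So there is a unique positive root $c(h)$, and $c(h)>1$. At this root,

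$$2\Delta_r=\phi(r)(e^{2ch}-1-2ch-2h^2)>0,$$

$$2\Delta_l=\phi(l)-\phi(r)-2hl\phi(l)=-\int_l^r(r-t)\phi''(t)\,dt.$$

If $l\le0$, then clearly $\Delta_l>0$. If $l>0$, then $\Delta=0$ forces $l<1<r$. Since $(t-1)\phi''(t)>0$ for positive $t\ne1$,

$$0=\int_l^r(t-l)(r-t)\phi''(t)\,dt>(1-l)\int_l^r(r-t)\phi''(t)\,dt,$$

and again $\Delta_l>0$. The implicit function theorem gives

$$c'(h)=\frac{\Delta_l-\Delta_r}{\Delta_l+\Delta_r}\in(-1,1).$$

The intervals therefore increase strictly with $h$. In particular their probabilities are distinct, which completes (a).

*Part (c).* Shrinking $S_p$ about its center reduces the conditional mean of $(1-\xi/c)^2$. Thus $K$ is nondecreasing.

By (b), $\{K(p)-1\}/p$ is the maximum, over events of probability $q$, of

$$\frac{N^2}{pq}\cdot\frac{1}{\min_tE\{(\xi-t)^21_B\}},\qquad N=E(\xi1_B).\tag{S4}$$

Start with an optimal interval and raise $l$, keeping $r$ fixed and the probability $q$ at least $1/2$. It suffices to show that (S4) does not decrease along this path. Its second factor increases.

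For the first factor, put $z=-l>0$ and $\gamma=\Pr(|\xi|\le z)$. Along the path, $0<N<\phi(z)$ and $p\ge(1-\gamma)/2$. Hence

$$\frac{d}{dl}\log\frac{N^2}{pq}=\frac{2z\phi(z)}{N}-\phi(z)\left(\frac1p-\frac1q\right)\ge2z-\frac{4\gamma\phi(z)}{1-\gamma^2}.$$

The last expression has the sign of $1-\gamma^2-2\gamma\phi(z)/z$. This function of $z$ tends to zero at infinity, and its derivative is

$$2z^{-2}\phi(z)\,E\{(\xi^2-z^2)1_{|\xi|\le z}\}\le0.$$

It is therefore nonnegative. ∎

### S.3 Proof of Theorem 1

Given $x$, the variable $H_j$ is centered normal or zero. With $p_j=\Pr(R_j=0\mid x)$ and $q_j=1-p_j$, Lemma 1(b) and (S3) give

$$\mathcal I(a,A)\ge E\sum_j\frac{q_ja_j^2}{K(p_j)}\ge\frac{\mathcal I(a,0)}{K(p)}.\tag{S5}$$

Part (a) follows from (S1).

For (b), write $a=L^{-1}\dot\mu+g\beta$ with $\beta=L^{-1}\dot\delta$. Then $\lambda'\dot\delta=(L'\lambda)'\beta$ and

$$\mathcal I(a,0)=\sum_jq_j\{(L^{-1}\dot\mu)_j^2+\beta_j^2\}.$$

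The GLS variance is therefore $\sum_jw_j$ for every admissible mechanism. By (S5),

$$\min_{\dot\mu,A}\mathcal I(a,A)\ge\sum_jq_j\beta_j^2/K(p_j).\tag{S6}$$

Inverting this inequality bounds the asymptotic variance by $\sum_jw_jK(p_j)$.

The stated mechanism is a dropout mechanism because the intervals are nested and $p_1=0$. For each $j$ with $p_j>0$, let $c_j$ be the center of $S_{p_j}$ and set $A_{j1}=A_{1j}=-\beta_j/c_j$. Set all other entries of $A$, and $\dot\mu$, to zero. Then

$$(a_j+H_j)^2=\beta_j^2(1-gW_1/c_j)^2$$

when $p_j>0$, and $(a_j+H_j)^2=\beta_j^2$ otherwise. Lemma 1(b) gives equality in (S6) for every $\beta$. ∎

### S.4 Proof of Lemma 2

It suffices to bound $Ev$ conditionally on $x$, with the normalization $|a|^2+\frac12\|A\|^2=1$.

*Part (a).* Let $\psi(y)=(y-z^2)_+$, with $z$ as in (6), and define

$$F(y,t)=E\psi\{(\sqrt y+\sqrt t\,\xi)^2\},\qquad y,t\ge0.$$

We first show that $F$ is nondecreasing and convex in $y$. This is clear for $t=0$. For $t>0$, the Poisson representation of the noncentral chi-square law gives $F(y,t)=E(e_N)$, where $e_i=E\psi(t\chi^2_{1+2i})$ and $N$ is Poisson with mean $y/(2t)$. The sequence $e_i$ is nondecreasing. It is also convex, because chi-square variables have independent nonnegative increments in the degrees of freedom and

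$$\psi(y+y_1+y_2)-\psi(y+y_1)-\psi(y+y_2)+\psi(y)\ge0\qquad(y_1,y_2\ge0).$$

The first two derivatives of $E(e_N)$ in the Poisson mean are the expected first and second differences of the sequence. Both are nonnegative.

Adding independent normal variables gives

$$EF\{(\sqrt y+\sqrt{t'}\,\xi)^2,t\}=F(y,t+t').\tag{S7}$$

Jensen's inequality now yields $F(y+t',t)\le F(y,t+t')$. Consequently $F$ is nondecreasing in $t$, and

$$\psi(y+t)\le F(y,t)\le F(0,y+t).\tag{S8}$$

We claim that every sequential mechanism satisfies

$$E\psi(v)\le F\left(|a|^2,\tfrac12\|A\|^2\right).\tag{S9}$$

Condition on the independent randomization. We prove (S9) by induction on the dimension of $W$, allowing any new linear form of $W$ to be revealed at each step. If the mechanism stops at once, as it must in dimension zero, then $v=|a|^2+\frac12\|A\|^2$ and (S8) applies.

Otherwise, it first reveals $\xi=e'W$ for a fixed unit vector $e$. Put

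$$\Pi=I-ee',\qquad \beta=\Pi Ae,\qquad t=\tfrac12\|\Pi A\Pi\|^2.$$

Given $\xi$, the score is a constant plus a score of the same form in the standard normal vector $\Pi W$ on $e^\perp$. Its coefficients are $\Pi a+\xi\beta$ and $\Pi A\Pi$. The remaining steps form a sequential mechanism on $e^\perp$, so the induction hypothesis gives

$$E\psi(v)\le EF(|\Pi a+\xi\beta|^2,t).$$

Given $|\xi|$, the first argument takes the two values

$$|\Pi a|^2+\xi^2|\beta|^2\pm2|\xi|(\Pi a)'\beta$$

with equal probability. By convexity, replacing $(\Pi a)'\beta$ with $|\Pi a||\beta|$ cannot reduce the expectation. Equation (S7) then gives

$$E\psi(v)\le F(|\Pi a|^2,t+|\beta|^2).$$

Since $|\Pi a|\le|a|$ and $t+|\beta|^2\le\frac12\|A\|^2$, (S9) follows.

Finally, $v\le z^21_D+\psi(v)$. By (S8) and (S9),

$$Ev\le z^2p+E\psi(\xi^2)=E(\xi^21_{|\xi|>z})=\ell(p).$$

For equality, take an unstructured bivariate model with $\Sigma=I$ and $s=W_1W_2$, and let the second visit be missed exactly when $|W_1|>z$.

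*Part (b).* We use the method of mixtures for self-normalized variables (de la Peña et al., 2004). For every fixed vector $\omega$,

$$E\exp\left(\omega'PW-\tfrac12|P\omega|^2\right)=1,$$

since the integrand equals $E(e^{\omega'W-|\omega|^2/2}\mid O)$. Put $\omega=Ay$ and integrate over $y\sim N(0,tI)$. This gives

$$E\left[\det(I+tAPA)^{-1/2}\exp\max_y\left\{y'APW-\frac{|PAy|^2}{2}-\frac{|y|^2}{2t}\right\}\right]=1.$$

The determinant is at most $e^{t\|A\|^2}\le e^{2t}$. Symmetry of $A$ implies $2\|PAQ\|^2\le\|A\|^2\le2$, so $|PAy|\le|y|$ for $y$ in the range of $Q$. Restricting the maximum to this range and writing $U=QAPW$, we obtain

$$E\exp\{|U|^2/(2+2/t)\}\le e^t.$$

Enlarge $D$ to an event $D'$ of probability exactly $p$, and take $t=\sqrt{\log(1/p)}$. Jensen's inequality on $D'$ gives

$$E(|U|^2\mid D')\le(2+2/t)(t+t^2)=2(1+t)^2.$$

By (S2), $\sqrt v\le1+|U|$. Minkowski's inequality now yields

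$$Ev\le p(1+\sqrt2+\sqrt2\,t)^2,$$

which proves the first bound.

For the second we use anticoncentration, as Daskalakis et al. (2018) did for truncated normal samples. Carbery and Wright (2001) proved that any polynomial $s$ of degree at most two in a standard normal vector, with $Es^2=1$, satisfies $\Pr(|s|\le\eta)\le C\eta^{1/2}$, where $C$ is absolute. Take $\eta=\{q/(2C)\}^2$. Since $s$ is observed on $D^c$,

$$1-Ev=E\{E(s\mid O)^2\}\ge E(s^21_{D^c})\ge\frac{q\eta^2}{2}=\frac{q^5}{32C^4}.\qquad∎$$

### S.5 Proof of Theorem 2

Suppose that $\mathcal M\preceq\ell\,\mathcal C$ with $\ell<1$. Because $\mathcal C$ is block diagonal, separate linear changes of $\alpha$ and $\sigma$ make $\mathcal C=I$. Equation (S2) with $A=0$ then gives $\mathcal M_{\alpha\alpha}\preceq pI$.

We use the chord argument behind the Kantorovich inequality. For $0\le y\le\ell$, we have $(1-y)^{-1}\le1+y/(1-\ell)$. Apply this to the eigenvalues of $\mathcal M$ and take the $\alpha$ block to obtain

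$$\Phi_{asy}\preceq I+\frac{\mathcal M_{\alpha\alpha}}{1-\ell}.$$

The right side commutes with $\Phi=(I-\mathcal M_{\alpha\alpha})^{-1}$. Comparing eigenvalues gives

$$\Phi_{asy}\preceq\max_{0\le y\le p}\left\{1+\frac{y(\ell-y)}{1-\ell}\right\}\Phi.$$

Lemma 2(a) gives part (a). Lemma 2(b) gives

$$K^*(p)-1\le\frac{p\,\ell^*(p)}{1-\ell^*(p)},$$

which is finite and is asymptotic to $2p^2\log(1/p)$.

For the lower bound, $K^*\ge K$ by Theorem 1(b). Apply Lemma 1(b) to $B=\{\xi>-z\}$, where now $\Pr(\xi\le-z)=p$. As $p\to0$, we have $\operatorname{var}(\xi\mid B)\to1$ and

$$E(\xi\mid B)=\phi(z)/q\sim p\sqrt{2\log(1/p)}.$$

Hence $K(p)-1\ge\{2+o(1)\}p^2\log(1/p)$. ∎

### S.6 Proof of Theorem 3

Let $J=k+1$ and $\mu=\delta=0$. With $W$ standard normal, set

$$Y_1=W_1,\qquad Y_j=W_j-W_{j-1}\quad(2\le j\le k),\qquad Y_J=W_J.$$

The covariance is tridiagonal. For $j\le k$, the sum $N_j=g+W_1+\dots+W_j$ is a function of $g,Y_1,\dots,Y_j$. Fix $0<\eta\le\varepsilon$. Let $\nu$ be the first $j\in\{1,\dots,k-1\}$ with $|N_j|\le\eta$, and put $\nu=k$ if there is none.

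With probability $\eta^2/J$, independently of $(g,Y)$, a subject attends every visit. Otherwise the subject misses only visit $\nu+1$. This mechanism is sequential in visit order and satisfies (a) and (c). Its information matrix is nonsingular, since $\mathcal I\succeq(\eta^2/J)\mathcal C$.

For $1\le j<k$, visit $j+1$ is missed with probability at most $\Pr(|N_j|\le\eta\mid g)\le\eta$. A centered Gaussian random walk enters every nondegenerate interval almost surely (Chung and Fuchs, 1951). We may therefore choose $k$ so large that $\Pr(\nu=k\mid g)\le\varepsilon$. This proves (b).

Consider the score $s=W_JN_k$. It corresponds to $\dot\mu=0$, $\dot\delta=(0,\dots,0,1)'$, and $A_{Jj}=A_{jJ}=1$ for $j\le k$, with all other entries zero. Its variance is $J$. Among incomplete subjects there are two cases.

- If $\nu=k$, then $W_J$ is missing and $E(s\mid O)=0$.
- If $\nu<k$, the observed outcomes are equivalent to $W_1,\dots,W_\nu$, $W_J$, and the successive differences of $W_{\nu+1},\dots,W_k$. All these linear forms are orthogonal to $W_{\nu+1}+\dots+W_k$. By MAR, $E(s\mid O)=W_JN_\nu$, and $|N_\nu|\le\eta$.

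Incomplete subjects thus contribute at most $\eta^2$ to $\mathcal I(a,A)$, and complete subjects contribute $\eta^2$. Since $\dot\delta_J=1$, the Cauchy–Schwarz inequality shows that the asymptotic variance of $\hat\delta_J$ is at least $1/(2\eta^2)$.

Because $Y_J$ is independent of the other outcomes, $(\mu_J,\delta_J)$ forms a separate block of $\mathcal I_{\alpha\alpha}$. By symmetry between the arms, this block is $\Pr(R_J=1)I_2$. The GLS variance is therefore at most $1/(1-\varepsilon)$. Choosing $\eta$ with $2\eta^2<(1-\varepsilon)/M$ proves (d). ∎

### S.7 Proof of Theorem 4

We have $E_\theta(b'\mathbf u\mid x,Y)=\kappa'(Y-X\alpha)$, where $\kappa=\Sigma^{-1}ZGb$. At the true parameter this equals $k'W$, with $k=L'\kappa$. The conditional variance formula gives $V\ge\mathcal M(k,0)$.

Differentiate $\pi(\theta)=E_\theta\{\kappa'(Y-X\alpha)\mid O\}$ in a direction $\dot\sigma\neq0$. The term containing $\dot\kappa$ has expectation zero, so

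$$d_\sigma'\dot\sigma=E\operatorname{cov}\{k'W,s(0,A)\mid O\}.\tag{S10}$$

Put

$$B_2=\dot\sigma'\mathcal I_{\sigma\alpha}\Phi\mathcal I_{\alpha\sigma}\dot\sigma,\qquad B_0=\dot\sigma'\mathcal I^*\dot\sigma=\mathcal I(0,A)-B_2=\min_{\dot\alpha}\mathcal I(a,A).$$

If $B_1\ge0$ satisfies $(d_\sigma'\dot\sigma)^2\le VB_1$, the Cauchy–Schwarz inequality gives $(f'\dot\sigma)^2\le\Psi_T(B_1+B_2)$. Hence

$$\Gamma_T=\sup_{\dot\sigma}\frac{(f'\dot\sigma)^2}{B_0}\le\Psi_T\sup_{\dot\sigma}\frac{B_1+B_2}{B_0}.\tag{S11}$$

*Part (b).* By (S10), we may take $B_1=\mathcal M(0,A)$. Then $B_1+B_2=\mathcal C(0,A)-B_0$. If $\mathcal M\preceq\ell\,\mathcal C$, then $B_0\ge(1-\ell)\,\mathcal C(0,A)$. Equation (S11) gives $\Gamma_T\le\Psi_T\,\ell/(1-\ell)$, and Lemma 2 completes the proof.

*Part (a).* Let $m_j$ and $V_j$ be the mean and variance of $H_j$ given $x$ and $R_j=1$. By (S3), the bilinear form of $\mathcal I$ between $(a,0)$ and $(0,A)$ is $E\sum_ja_jq_jm_j$. That of $\mathcal M$ is its negative. Therefore

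$$d_\sigma'\dot\sigma=-E\sum_jk_jq_jm_j,\qquad \mathcal M(k,0)=E\sum_jp_jk_j^2.$$

We may take $B_1=E\sum_jq_j^2m_j^2/p_j$, omitting terms with $p_j=0$, for which $m_j=0$. Also

$$B_2=\sup_{\dot\alpha}\frac{(E\sum_ja_jq_jm_j)^2}{E\sum_jq_ja_j^2}\le E\sum_jq_jm_j^2,\qquad B_0\ge E\sum_jq_jV_j.$$

Lemma 1(b) gives $m_j^2\le\{K(p_j)-1\}V_j$. By Lemma 1(c),

$$B_1+B_2\le E\sum_j\frac{q_jm_j^2}{p_j}\le\frac{K(p)-1}{p}\,B_0.$$

Together with (S11), this proves (9).

For sharpness, take $J=2$ and $Y=\mu+g\delta+\mathbf u+\mathbf e$. Let the error covariance be known and equal to $\eta I$. Let $G$ be unstructured, with true value $(1-\eta)I$. Use the mechanism of Theorem 1(b) with $p_2=p$, and the target

$$T=\delta_2+n^{-1}\sum_ig_iu_{i2}.$$

Let $m$ and $V_S$ be the mean and variance of $\xi$ given $\xi\in S_p$. As $\eta\to0$, we have $V\to p$. The only nonzero entry of $d_\alpha$ is that of $\delta_2$, and it tends to $p$. Thus $\Psi_T\to p+p^2/q=p/q$.

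In the direction $A_{12}=A_{21}=1$, $A_{11}=A_{22}=0$,

$$d_\sigma'\dot\sigma\to-qm,\qquad d_\alpha'\Phi\mathcal I_{\alpha\sigma}\dot\sigma\to pm,\qquad B_0=qV_S.$$

Hence $f'\dot\sigma\to-m$, and

$$\liminf_{\eta\to0}\frac{\Gamma_T}{\Psi_T}\ge\frac{m^2}{pV_S}=\frac{K(p)-1}{p}.$$

*Part (c).* For $p\le1/2$, each best constant lies between $1+\{K(p)-1\}/p$ and $1/\{1-\ell^*(p)\}$. By Theorem 2(b) and Lemma 2(b), both equal $1+\{2+o(1)\}p\log(1/p)$. ∎
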